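# The Price of Smoothing Cell Probabilities

Claude

*Autonomous unpublished manuscript*

The frequency estimator of $t$ cell probabilities from $N$ observations is admissible under summed squared error, so a smoother that gains somewhere must lose elsewhere. We determine how large this loss has to be. For fixed $t\ge4$ and arbitrary target sets in a compact part of the open simplex, a Hardy inequality is necessary and sufficient for some fixed relative gain on the target to be available at a prescribed maximal excess risk between $N^{-2}$ and $o(N^{-1})$. If the order $N^{-2}$ is attainable, the least excess is actually smaller, and we find its exact order for small fixed gains. For large tables and large $N$, we show that every estimator can be modified to beat the frequency estimator whenever all cell probabilities are below $1-N^{-N}$. Where they are below a small multiple of $1/\log N$, the modification keeps the risk that the original has on a slightly smaller sample, up to a factor close to one and a polynomially small remainder. The order $1/\log N$ cannot be improved.

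*AMS subject classification:* primary 62C15; secondary 62G05, 62H17.

*Key words and phrases:* cell probabilities, kernel estimators, cross-validation, admissibility, superefficiency, Stein effect, Hardy inequality.

## 1. Introduction

Cell probabilities are smoothed in the hope of a substantial gain when the table has the expected structure, and of little damage when it does not. The present paper investigates how far these two aims are compatible.

For the kernel estimators of Aitchison and Aitken [1] and related smoothers, Grund [11] gave a first answer. With the least-squares cross-validation bandwidth, their risk agrees with that of the frequency estimator up to $O(N^{-2})$ at each fixed distribution satisfying her assumptions. These assumptions exclude the uniform distribution, where smoothing helps most, and the boundary of the simplex. Large tables were studied by Fienberg and Holland [9] and Grund and Hall [12]. Bhattacharya and Oliver [3] showed that certain Bayes estimators beat the frequency estimator on most of a high-dimensional simplex.

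No estimator can beat it everywhere. The frequency estimator is admissible (Johnson [17], Alam [2], Brown [6]), and Stein's paradox does not occur in finite sample spaces (Gutmann [13]). These theorems are qualitative. They do not say which gains are cheap, or whether a given smoother can be repaired.

We consider both questions. For a fixed number of cells we characterize the interior target sets on which a gain is cheap, and obtain the exact order of its price. For example, in a $2\times2\times2$ table the risk at the uniform distribution can be reduced by 70% with a maximal excess risk of order $N^{-322}(\log N)^{-642}$, and no smaller order is possible. Cross-validated kernel estimators with one bandwidth and a regular kernel have an excess of at least $N^{-2-o(1)}$. For large tables we show that any estimator can be repaired, at little cost wherever the largest cell probability is small compared with $1/\log N$.

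Several tools are borrowed. Bounding the maximal risk while seeking a gain goes back to Hodges and Lehmann [15]; see also Bickel [4]. The link between admissibility and potential theory is due to Brown [5]. Harmonic numbers were used for Poisson shrinkage by Peng [19] and Hudson [16]. One of our lower bounds quantifies the stepwise Bayes argument [6], and the repeated squaring in it is familiar from error bounds for convex programs [23, 24]. Estimating the loss of an arbitrary estimator from a second sample follows Robins and van der Vaart [20].

Sections 2 and 3 introduce the estimators and the price of a gain, and Section 4 collects the assumptions. Sections 5 and 6 contain the main results (Theorems 5.1, 5.2 and 6.1). Proofs are given in Section 7 and Appendix A.

## 2. Kernel Estimators

We observe a multinomial vector $X\sim M_t(N,p)$, where the cell probability vector (cpv) $p$ lies in the simplex $\mathscr S_t$. Let $c_t$ be the uniform cpv, $p_{\max}=\max_i p_i$, and $e_i$ the $i$th unit vector. The risk of an estimator $\delta$ is
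$$R(p,\delta)=E\|\delta-p\|^2 .$$
The frequency estimator $\hat p=X/N$ has risk $R_0(p)=(1-\|p\|^2)/N$.

A kernel estimator has the form $A(\vartheta)\hat p$. Here $A(\vartheta)$ is a kernel matrix as in [11], in particular doubly stochastic, and $A(0)=I$. The least-squares method of Stone [22] chooses the bandwidth $\vartheta\in[0,1]$ to minimize
$$\sum_i\hat p_i\Big\|A(\vartheta)\frac{X-e_i}{N-1}-e_i\Big\|^2. \tag{2.1}$$
We denote the resulting estimator by $\hat k_{\rm LS}$.

Our competitors are all estimators. Taking the conditional expectation given $X$ and projecting onto $\mathscr S_t$ never increases the risk. Hence constructions may be randomized and $\mathbb R^t$-valued, while lower bounds need only treat functions of $X$.

## 3. The Price of a Gain

The maximal excess risk of $\delta$ is
$$\Delta(\delta)=\sup_{p\in\mathscr S_t}\{R(p,\delta)-R_0(p)\}.$$
For a target $\Gamma\subset\mathscr S_t$ and $0<\gamma<1$, the *price* of the relative gain $\gamma$ on $\Gamma$ is
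$$\Pi_N(\Gamma,\gamma)=\inf\{\Delta(\delta):R(p,\delta)\le(1-\gamma)R_0(p)\text{ for all }p\in\Gamma\},$$
with $\inf\emptyset=\infty$.

Kernel and pseudo-Bayes estimators aim at $\Gamma=\{c_t\}$. Shrinkage towards independence aims at a piece of a log-linear model. Selection among many models leads to irregular targets that change with $N$.

## 4. Assumptions and Notations

Section 5 uses the following assumptions.

**B1.** The number $t\ge4$ is fixed, and the nonempty targets $\Gamma_N$ lie in one compact subset of $\operatorname{int}\mathscr S_t$.

**B2.** The target $\Gamma_N=\Gamma$ is a point or a smoothly embedded closed cube. Its codimension, the residual degrees of freedom, is $q=t-1-\dim\Gamma$.

Let $d=t-1$ and $r=N^{-1/2}$. Let $Q$ be the orthogonal projection onto $\mathscr V=\{v\in\mathbb R^t:\sum v_i=0\}$, and let $\eta(p)=Q(\log p_i)_i$ be the vector of log-odds. Put
$$\Omega_N=\{v\in\mathscr V:\operatorname{dist}(v,\eta(\Gamma_N))<r\},\qquad F_N=N\operatorname{vol}(\Omega_N).$$
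For $\varepsilon\ge0$, the *Hardy constant* of the target is
$$\Lambda_N(\varepsilon)=\sup_\psi\frac{N\int_{\Omega_N}\psi^2}{\int_{\mathscr V}(\|\nabla\psi\|^2+\varepsilon\psi^2)},$$
where $\psi\ne0$ is Lipschitz with compact support.

Further, $K(x)$ is the number of occupied cells of a table $x$, and $\bar K(p)=EK(X)$. We write $H(j)=\sum_{l=1}^j1/l$, $H(0)=0$, and $L=H(N)\sim\log N$. Positive constants $c,C$ do not depend on $N$, and $\asymp$ means equality of orders.

## 5. Theorems on Fixed Tables

The first theorem describes which targets can be served at a given price.

**Theorem 5.1.** *Assume B1 and let $1\le\varepsilon_N=o(N)$. The following are equivalent:*

(i) $\Pi_N(\Gamma_N,\gamma)=O(\varepsilon_NN^{-2})$ *for some fixed* $\gamma>0$;

(ii) $\Lambda_N(\varepsilon_N)=O(1)$.

At the lower end of this range the price drops further. Its order then depends on the target only through a volume.

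**Theorem 5.2.** *Assume B1 and $\Lambda_N(1)=O(1)$. Then $z_N=F_N(\log N)^{3-t}$ tends to zero, and for every sufficiently small fixed $\gamma>0$,*
$$\Pi_N(\Gamma_N,\gamma)\asymp(N\log N)^{-2}\,z_N^{\,2^{t-1}}. \tag{5.1}$$
*The lower bound holds for every fixed $\gamma\in(0,1)$. The upper bound is attained by an estimator with $R(p,\delta)<R_0(p)$ whenever $1-p_{\max}>Cz_N^{\,2^{t-2}}$.*

**Theorem 5.3.** *Assume B1 and B2.*

(i) *If $q\le2$, then $\liminf N\,\Pi_N(\Gamma,\gamma)>0$ for every $\gamma\in(0,1)$.*

(ii) *If $q\ge3$, then for every sufficiently small fixed $\gamma>0$,*
$$\Pi_N(\Gamma,\gamma)\asymp N^{-2-(q-2)2^{t-2}}(\log N)^{-2-(t-3)2^{t-1}}. \tag{5.2}$$

(iii) *For $\Gamma=\{c_t\}$, formula (5.2) holds with $q=t-1$ for every $0<\gamma<(t-3)/(t-1)$.*

*Remarks.* 1. Stein's critical dimension three is thus visible in the multinomial problem, in spite of admissibility. The bound in (iii) is the relative gain of the James–Stein estimator at its centre. For general targets we do not identify the largest permissible $\gamma$.

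2. The price in (iii) has order $N^{-6}(\log N)^{-10}$ for a $2\times2$ table. The example in Section 1 is the case $t=8$.

Cross-validation is far from these orders.

**Theorem 5.4.** *Let $t\ge4$ be fixed. Let the kernel matrix be four times continuously differentiable on $[0,1]$ and irreducible for $\vartheta>0$, with $\partial_\vartheta A(0)\ne0$. Then, for large $N$,*
$$\Delta(\hat k_{\rm LS})\ge cN^{-2}(\log N)^{-2-(t-3)2^{t-1}}.$$

## 6. Theorems on Large Tables

Now $t$ is arbitrary. We write $R_M$ for the risk at sample size $M$.

**Theorem 6.1.** *For $0<\alpha\le1/20$ and $\nu\ge1$ there are $\kappa\in(0,1/4]$ and $N_0$, depending only on $\alpha$ and $\nu$, with the following property. Let $N\ge N_0$, $t\ge2$ and $k\ge2$ be integers, and let $\delta_0$ be any estimator for sample size $M=\lceil(1-\alpha)N\rceil$. Then there is an estimator $\delta$ for sample size $N$ such that*

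(i) $\Delta(\delta)\le N^{-2^k}$, *and* $R(p,\delta)<R_0(p)$ *whenever* $p_{\max}<1-N^{-2^{k-1}}$;

(ii) *if $p_{\max}\le\kappa/\log N$ and $\bar K(p)\ge(1+3\alpha)k$, then*
$$R(p,\delta)\le(1+6\alpha)R_M(p,\delta_0)+N^{-\nu}.$$

*Remarks.* 1. We always have
$$\bar K(p)\ge\tfrac12\sum_i\min(1,Np_i)\ge\tfrac12\min(N,1/p_{\max}). \tag{6.1}$$
For $k=\lceil\log_2N\rceil+1$ and large $N$, the condition on $\bar K$ in (ii) is therefore automatic. Part (i) then gives strict improvement whenever $p_{\max}<1-N^{-N}$.

2. Nothing is assumed about $\delta_0$. It may be a kernel estimator with any number of data-driven bandwidths, or a fitted model chosen by any search. The randomized construction is explicit and evaluates $\delta_0$ once. We have not tried to make $\kappa$ and $N_0$ practical.

Both conditions in (ii) are of the right size.

**Theorem 6.2.** (i) *There is $c>0$ such that the following holds for large $N$, $2\le t\le c\log N$ and $N/2\le M\le N$. There are an estimator $\delta_0$ and a set $\Gamma$ of cpv's with $p_{\max}\le3/(2t)$ such that $R_M(p,\delta_0)\le R_0(p)/4$ on $\Gamma$, but*
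$$\Pi_N(\Gamma,1/2)\ge N^{-3/2}.$$

(ii) *Let $t$ and $p$ vary with $N$ so that $p_{\max}\log N\to0$. For every fixed $\gamma\in(0,1)$,*
$$\log_2\log\{1/\Pi_N(\{p\},\gamma)\}\sim\bar K(p).$$

Part (i), with $t=\lfloor c\log N\rfloor$, shows that Theorem 6.1 becomes false if $\kappa$ is replaced by a large constant.

## 7. Proofs

Write $\delta=(X+g(X))/N$. Then
$$D_g(p):=N^2\{R(p,\delta)-R_0(p)\}=E\{\|g(X)\|^2+2g(X)'(X-Np)\}.$$
Add one observation to $X$ to obtain $Y\sim M_t(n,p)$, where $n=N+1$. Given $Y=y$, the added observation lies in cell $i$ with probability $y_i/n$. Hence $D_g(p)=Eb_g(Y)$, where
$$b_g(y)=\sum_i\frac{y_i}{n}\big\{\|g(y-e_i)\|^2+2g(y-e_i)'(y-ne_i)\big\}. \tag{7.1}$$
This is $N^2$ times the difference between the cross-validation scores (2.1) of $\delta$ and $\hat p$ at the table $y$. It is convex in $g$.

For lower bounds we use the Dirichlet$(\beta,\dots,\beta)$ prior on a face with $j$ cells. Let $m(x)$ be the marginal law of $X$. The posterior mean $(x_i+\beta)/(N+j\beta)$ satisfies $\|NE(p\mid x)-x\|\le j\beta$, so
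$$\sup_pD_g(p)\ge\sum_xm(x)\{\|g(x)\|^2-2j\beta\|g(x)\|\}. \tag{7.2}$$

The following lemmas are proved in Appendix A. The first passes an excess risk down to tables with fewer occupied cells, squaring it at each step. The second is its converse.

**Lemma 7.1.** *Let $k\ge2$, $0<\zeta\le1$ and $\lambda_j=\zeta^{2^{\max(k-j,0)}}/(2L^2)$. There is a function $w$ with $\|w\|\le\zeta\sqrt N$ and*
$$b_w(y)\le\lambda_1/2\ \text{ if }K(y)=1,\qquad b_w(y)\le-\lambda_{K(y)}\ \text{ if }K(y)\ge2.$$

Let $h(x)=N/\prod_{x_i>0}x_i$. For a set $T$ of cells, let $\mathscr E_T$ be the sum of $h(x)\|g(x)\|^2$ over the tables whose occupied cells are exactly $T$.

**Lemma 7.2.** *If $0<\zeta\le k^{-2}$ and $\sup_pD_g(p)\le L^{-2}\zeta^{2^{k-1}}$, then*
$$\mathscr E_T\le900k^34^kL^{|T|-3}\zeta\qquad\text{for }1\le|T|\le k.$$

**Lemma 7.3.** *Suppose $R(p,\delta)\le R_0(p)-\sigma/N$ with $\sigma>0$. The event $\{\|g(X)\|\ge\sigma\sqrt N/4\}$ has probability at least $\sigma^2/20$ under $p$. Under any interior cpv $\tilde p$, it has probability at least*
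$$(\sigma^2/20)^2\exp\Big\{-N\sum_i(p_i-\tilde p_i)^2/\tilde p_i\Big\}.$$

The next two lemmas assume B1. Put $\hat\eta(x)=Q(H(x_i))_i$. Uniformly for $p$ in the compact set of B1,
$$\hat\eta(Y)-\eta(p)=O_P(r),\qquad P(K(Y)=t)\to1. \tag{7.3}$$

**Lemma 7.4.** *For every $C^2$ field $G:\mathscr V\to\mathscr V$ there is a function $g=g[G]$ with the following properties.*

(i) *If $K(y)=t$, then $\tau=1/\min_iy_i$ satisfies $\tau\le C\exp(2\|\hat\eta(y)\|)/N$, and*
$$b_g(y)\le2\operatorname{div}G(\hat\eta(y))+(1+t/N)\sup\|G\|^2+C\tau\sup\|\partial^2G\|,$$
*with suprema over the ball of radius $\tau$ about $\hat\eta(y)$.*

(ii) *If $K(y)=t-1$, then $b_g(y)\le2\sup\{\|G(v)\|^2:\|v\|\ge\frac12\log(N/t)\}$.*

(iii) *If $K(y)<t-1$, then $b_g(y)=0$.*

On $\mathscr V$ define
$$\rho(v)=(\|v\|^2+r^2)^{1/2},\qquad \omega=\tfrac12(r/\rho)^{1/2}+\tfrac12\rho(1+\rho)^{-3/2},\qquad U=\rho^{1-d}*(N1_{\Omega_N}).$$
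Note that $\omega\le1$, and that all three functions change by bounded factors over distances at most $r$.

**Lemma 7.5.** *Suppose $\Lambda_N(0)\le C_0$. There are a function $\mu\ge N1_{\Omega_N}$, supported in a fixed ball, and a smooth field $G$ such that $W=(\omega\rho^{-d})*\mu$ satisfies*
$$\operatorname{div}G\le-W,\qquad U^2\le CW,$$
$$\|\partial^jG\|\le C\rho^{1-d-j}*\mu\le C'r^{-j}U\qquad(j=0,1,2).$$
*For each fixed $A$, we have $W\ge c_AN$ within distance $Ar$ of $\eta(\Gamma_N)$. The constants depend on the target only through $C_0$ and the compact set of B1.*

**Lemma 7.6.** *Given $a,\alpha\in(0,1)$ and $\nu\ge1$, the following holds for small $\kappa$ and large $N$, uniformly in $t$. Let $p_{\max}\le4\kappa/\log N$, and let $f$ be the frequency vector of $m$ observations, where $\alpha N/2\le m\le N$. For each fixed $u\in\mathbb R^t$, with probability at least $1-N^{-\nu}$,*
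$$\big|\|f-p\|^2-1/m\big|\le a/N,\qquad|u'(f-p)|\le a\|u\|/\sqrt N.$$

***Proof of Theorem 5.1.*** (i)$\Rightarrow$(ii). Let $\delta$ have the gain $\gamma$ on $\Gamma_N$, and put $\varepsilon=N^2\Delta(\delta)$. Since $P(K(X)=t)\to1$ uniformly, Lemma 7.3 gives, for large $N$,
$$E_p\{\|g\|^2;K(X)=t\}\ge cN\qquad\text{whenever }\eta(p)\in\Omega_N. \tag{7.4}$$
The score for the parameter $\eta$ is $X-Np$. Integration by parts over $\mathscr V$, as in Brown and Hwang [7], yields
$$\varepsilon\int\psi^2\ge\int\psi^2E\|g\|^2-4\int\psi\,(\nabla\psi)'Eg\ge\frac12\int\psi^2E\|g\|^2-8\int\|\nabla\psi\|^2.$$
With (7.4) we obtain
$$N\int_{\Omega_N}\psi^2\le C\int(\|\nabla\psi\|^2+\varepsilon\psi^2), \tag{7.5}$$
which proves (ii).

(ii)$\Rightarrow$(i). Put $s=\varepsilon_N^{-1/2}$, so that $r=o(s)$ and $s\le1$. Consider a part of $\Gamma_N$ whose image under $\eta$ has diameter $O(s)$. Let $\Lambda^\circ$, $\Omega^\circ$ and $F^\circ$ be the quantities of Section 4 for this part.

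Take a cutoff $\chi$ that equals one on $\Omega^\circ$, is supported in a ball of radius $O(s)$ with centre $v_0$, and has gradient $O(1/s)$. Hardy's inequality $\int\psi^2\|v-v_0\|^{-2}\le4\int\|\nabla\psi\|^2$ gives
$$\int\{\|\nabla(\chi\psi)\|^2+s^{-2}\chi^2\psi^2\}\le C\int\|\nabla\psi\|^2.$$
Applying (ii) to $\chi\psi$ and to $\chi$, we find
$$\Lambda^\circ(0)\le C,\qquad F^\circ\le Cs^{d-2}. \tag{7.6}$$

Tile $\mathscr V$ with cubes of side $s$. Apply Lemma 7.5 to each nonempty part of the target, obtaining $G_j,U_j,W_j$. Choose smooth $0\le\chi_j\le1$, equal to one within distance $2s$ of the $j$th cube and to zero beyond distance $3s$, with $\|\partial^l\chi_j\|\le Cs^{-l}$ for $l=1,2$. Put
$$G=\sum_j\chi_jG_j,\qquad W=\sum_j\chi_jW_j,\qquad U^*=\max_jU_j.$$
Where $\chi_j<1$, (7.6) gives $U_j\le C/s$. The supports of the $\chi_j$ have bounded overlap, so
$$\operatorname{div}G\le-W+C\varepsilon_N,\qquad (U^*)^2\le C(W+\varepsilon_N),\qquad \|G\|\le CU^*,\qquad\|\partial^2G\|\le CNU^*.$$

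Take $g=g[aG]$ with a small constant $a>0$. Both $G$ and $W$ vanish outside a fixed ball. By Lemma 7.4, for large $N$ we need only consider tables with $K(y)=t$ and bounded $\hat\eta(y)$, for which $\tau=O(1/N)$. There
$$b_g(y)\le-2aW+C\varepsilon_N+Ca^2(U^*)^2+CaU^*\le-aW+C'\varepsilon_N,$$
with all functions evaluated at $\hat\eta(y)$. Thus $D_g\le C'\varepsilon_N$ everywhere. On $\Gamma_N$, (7.3) and the lower bound for $W_j$ give $D_g\le-cN+C'\varepsilon_N$. Since $N^2R_0\le N$, statement (i) follows. ∎

***Proof of Theorem 5.2.*** By (7.6) with $s=1$, both $\Lambda_N(0)$ and $F_N$ are bounded. In particular, $z_N\to0$.

*Lower bound.* Lebesgue measure on $\mathscr V$ corresponds to a constant multiple of $\prod p_i^{-1}dp$. For $K(x)=t$, the Dirichlet integral therefore shows that $\int P(X=x)\,d\eta$ is a constant multiple of $h(x)$. By (7.4), the set $T$ of all cells satisfies
$$\mathscr E_T=c\int E\{\|g\|^2;K(X)=t\}\,d\eta\ge c'F_N. \tag{7.7}$$
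This contradicts the conclusion of Lemma 7.2 for $k=t$ and $\zeta=c''z_N$, if $c''$ is small. Hence $N^2\Delta(\delta)>L^{-2}(c''z_N)^{2^{t-1}}$.

*Upper bound.* Take $G,\mu,W$ from Lemma 7.5. We claim that
$$\tau=o\big((\rho\omega)(\hat\eta(y)-u)\big), \tag{7.8}$$
uniformly for $K(y)=t$ and $u$ in a fixed ball. If $\rho(\hat\eta(y)-u)\le\frac18\log N$, then $\tau\le CN^{-3/4}$ by Lemma 7.4, whereas $\rho\omega\ge r/2$. Otherwise $\tau\le1$, whereas $\rho\omega\ge c\sqrt{\log N}$. This proves (7.8).

In particular $\tau=o(\rho)$. The suprema in Lemma 7.4(i) consequently satisfy
$$\tau\sup\|\partial^2G\|\le C\tau\,\rho^{-d-1}*\mu=o(W),\qquad\sup\|G\|^2\le CU^2\le C'W,$$
with the right sides evaluated at $\hat\eta(y)$. For $g=g[aG]$, a small constant $a$ and large $N$, we obtain
$$b_g(y)\le-aW(\hat\eta(y))\qquad\text{if }K(y)=t.$$
For $\|v\|\ge\frac12\log(N/t)$ we have $U(v)\le CF_NL^{1-d}$. Hence
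$$b_g(y)\le Cz_N^2/L^2\qquad\text{if }K(y)=t-1.$$

Take $w$ from Lemma 7.1 with $k=t-1$ and $\zeta=C_1z_N^2$. Choose $C_1$ so that $\lambda_{t-1}$ is at least twice the last bound. We have $P(K(Y)\ge2)\ge1-\|p\|^2\ge1-p_{\max}$, so convexity gives
$$D_{(g+w)/2}(p)\le\frac{\lambda_1}4-\frac{\lambda_2}4(1-p_{\max})-\frac a2E\{W(\hat\eta(Y));K(Y)=t\}.$$
On $\Gamma_N$ the expectation is at least $cN$, by (7.3). This gives a fixed relative gain. The remaining assertions follow from $\lambda_1\asymp L^{-2}z_N^{2^{t-1}}$ and $\lambda_1/\lambda_2\asymp z_N^{2^{t-2}}$. ∎

***Proof of Theorem 5.3.*** For $s\le1$, the $s$-neighbourhood of $\eta(\Gamma)$ has volume of order $s^q$. Thus $F_N\asymp r^{q-2}$.

(i) Fix $A\ge2$, and let $s(v)$ be the distance from $v$ to $\eta(\Gamma)$. Let $\psi$ be $\log(Ar/s(v))/\log A$, truncated to $[0,1]$. Summation over dyadic shells gives $\int\|\nabla\psi\|^2\le Cr^{q-2}/\log A$, and $\int\psi^2\le C(Ar)^q$. Now (7.5) yields
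$$1\le C/\log A+CA^q\varepsilon/N.$$
A large $A$ gives $\varepsilon\ge cN$.

(ii) Up to a constant factor, $\Lambda_N(0)$ is the norm of the operator on $L^2(\Omega_N)$ with kernel $N\|v-u\|^{2-d}$. A ball of radius $s\ge r$ meets $\Omega_N$ in volume at most $Cr^qs^{d-q}$. Schur's test gives
$$\Lambda_N(0)\le CN\sup_v\int_{\Omega_N}\|v-u\|^{2-d}du\le CN\Big\{r^2+r^q\sum_{j\ge0}(2^jr)^{2-q}\Big\}\le C'.$$
Theorem 5.2 now applies.

(iii) Only the upper bound is needed. Keep $g,w,U,W$ from the proof of Theorem 5.2. Here $U\asymp r^{d-2}\rho^{1-d}$ and $W\ge cr^{d-2}\omega\rho^{-d}$. For fixed $\beta\in(0,1)$ put
$$f(u)=\nabla\log\{1+\beta^{-1}(\beta+\|u\|^2)^{1-d/2}\},\qquad G_1(v)=r^{-1}f(v/r).$$
The function in braces is superharmonic, so $\operatorname{div}G_1\le-\|G_1\|^2$ (cf. Stein [21]). Also $\|\partial^jG_1\|\le Cr^{d-2}\rho^{1-d-j}$ for $j\le2$. Lemma 7.4 and (7.8) show that $g_1=g[G_1]$ satisfies
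$$b_{g_1}(y)\le-\|G_1(\hat\eta(y))\|^2+o(W(\hat\eta(y)))\qquad\text{if }K(y)=t,$$
and $b_{g_1}(y)\le Cz_N^2/L^2$ if $K(y)=t-1$.

Use $(1-\beta)g_1+\beta(g+w)/2$, with a larger $C_1$. By convexity, its scaled risk difference is, for large $N$, at most
$$\lambda_1-(1-\beta)E\{\|G_1(\hat\eta(Y))\|^2;K(Y)=t\}.$$
Under $c_t$, the vector $\hat\eta(Y)/r$ converges in law to $\sqrt tZ$, with $Z$ standard normal on $\mathscr V$. The expectation divided by $N$ thus tends to $E\|f(\sqrt tZ)\|^2$. By Fatou's lemma, the lower limit of this quantity as $\beta\to0$ is at least
$$(d-2)^2E\|\sqrt tZ\|^{-2}=(d-2)/t.$$
Since $NR_0(c_t)=d/t$, every $\gamma<(d-2)/d$ is attained. ∎

***Proof of Theorem 5.4.*** Put $B=\partial_\vartheta A(0)$ and $S=\operatorname{Diag}(p)-pp'$. Theorem 5.1 of [11] states that, for interior $p\ne c_t$ with $Bp\ne0$,
$$Eg(X)=-\operatorname{tr}(BS)\,Bp/\|Bp\|^2+O(N^{-1}).$$
These conditions hold for almost every $p$. The matrix $B\ne0$ has a nonpositive diagonal and nonnegative off-diagonal entries, so $\operatorname{tr}(BS)<0$.

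As $\|g\|\le2N$ and $P(K(X)<t)$ is exponentially small, $\liminf E\{\|g\|^2;K(X)=t\}>0$ almost everywhere. Fatou's lemma and the equality in (7.7) give $\liminf\mathscr E_T>0$. Apply Lemma 7.2 with $k=t$ and $\zeta=cL^{3-t}$ for small $c$. ∎

***Proof of Theorem 6.1.*** We may assume that $\delta_0$ is nonrandomized with values in $\mathscr S_t$. Put $a=\alpha/10$ and $\nu'=\nu+4$, and use Lemma 7.6 with exponent $\nu'$.

Split the sample into parts of sizes $M$ and $m=N-M$, with frequency vectors $f_1$ and $f_2$. Compute $\delta_0$ from the first part. Define
$$\ell(u)=N\|u-p\|^2,\qquad\hat\ell(u)=N(\|u-f_2\|^2-1/m).$$
Let $\mathscr A$ be the event that
$$K(f_1)\ge k,\qquad\max_if_{2,i}\le\frac{2\kappa}{\log N},\qquad\hat\ell(f_1)\ge1-\alpha,\qquad\hat\ell(\delta_0)\le1-4\alpha. \tag{7.9}$$
Take $w$ from Lemma 7.1 with $\zeta=N^{-2}$, and put $\delta_1=\hat p+w(X)/N$. Then $\|\delta_1-\hat p\|\le N^{-5/2}$. Our estimator is
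$$\delta=\delta_0\ \text{ on }\mathscr A,\qquad\delta=\delta_1\ \text{ otherwise.}$$

(i) Condition on the first part. We show that the event $\mathscr A\cap\{\ell(\delta_0)>\ell(\delta_1)\}$ has conditional probability at most $2N^{-\nu'}$.

If $p_{\max}>4\kappa/\log N$, Hoeffding's inequality bounds the probability of the second condition in (7.9) by $\exp(-8m\kappa^2/\log^2N)$. This suffices.

Otherwise apply Lemma 7.6 to $f_2$ in the directions $f_1-p$ and $\delta_0-p$. Except with probability $2N^{-\nu'}$,
$$|\hat\ell(u)-\ell(u)|\le2a\sqrt{\ell(u)}+a\le a\ell(u)+2a\qquad(u=f_1,\delta_0). \tag{7.10}$$
On $\mathscr A$ this implies $\ell(\delta_0)\le1-3.7\alpha$ and $\ell(f_1)\ge1-1.3\alpha$. Project
$$\hat p-p=(M/N)(f_1-p)+(m/N)(f_2-p)$$
onto the direction $f_1-p$. This gives
$$\ell(\hat p)\ge\{(1-\alpha)\sqrt{1-1.3\alpha}-a\}^2\ge1-3.5\alpha.$$
Hence $\ell(\delta_1)>\ell(\delta_0)$ for large $N$, as required.

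Since $\|\delta_0-p\|^2\le2$, it follows for every $p$ that
$$N^2\{R(p,\delta)-R(p,\delta_1)\}\le4N^{2-\nu'}P(K(f_1)\ge k)\le\tfrac12\lambda_kP(K(Y)\ge k).$$
Adding the bound of Lemma 7.1, we obtain
$$N^2\{R(p,\delta)-R_0(p)\}\le\tfrac12\lambda_1-\tfrac12\lambda_2(1-p_{\max}).$$
Here $\lambda_1\le N^{-2^k}$ and $\lambda_1/\lambda_2=N^{-2^{k-1}}$. This proves (i).

(ii) Concavity in the sample size gives $EK(f_1)\ge(1-\alpha)\bar K(p)$, and so $k\le(1-\alpha)EK(f_1)$. Occupancy indicators are negatively associated, and Chernoff's bound applies to their sum [8]. By (6.1),
$$P(K(f_1)<k)\le\exp\{-\alpha^2EK(f_1)/2\}\le N^{-\nu'}$$
if $\kappa$ is small.

Apply Lemma 7.6 also to $f_1$ and $\hat p$. Except with probability $5N^{-\nu'}$, we have (7.10) and
$$K(f_1)\ge k,\qquad\ell(f_1)\ge1-a,\qquad\ell(\delta_1)\le1+2a,\qquad\|f_2-p\|^2\le2/m.$$
The first three conditions of (7.9) then hold. If the fourth holds, $\delta=\delta_0$. If it fails, (7.10) gives $\ell(\delta_0)\ge1-4.3\alpha$, and
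$$\ell(\delta)\le1+0.2\alpha\le(1+6\alpha)\ell(\delta_0).$$
On the exceptional event the squared error is at most 3, and $15N^{-\nu'}\le N^{-\nu}$. ∎

***Proof of Theorem 6.2.*** (i) Let $\mathscr B=\{p\in\mathscr S_t:|p_i-1/t|\le1/(2t)\text{ for all }i\}$. Let $\Gamma$ be a maximal subset of $\mathscr B$ with mutual distances at least $A/\sqrt N$, where $A=64$. Let $\delta_0$ be a point of $\Gamma$ nearest to the frequency vector $f$ of $M$ observations.

For $p\in\Gamma$ we have $\|\delta_0-p\|\le2\|f-p\|$, and $\delta_0=p$ if $\|f-p\|<A/(2\sqrt N)$. By (A.1) below,
$$R_M(p,\delta_0)\le\frac{16N}{A^2}E\|f-p\|^4\le\frac{320}{A^2N}\le\frac{R_0(p)}4,$$
because $R_0\ge3/(8N)$ on $\mathscr B$.

Let $\delta$ have the gain $1/2$ on $\Gamma$. By maximality and Lemma 7.3, $E\|g\|^2\ge cN\exp(-2A^2t)$ throughout $\mathscr B$. By Chebyshev's inequality, the Dirichlet prior with $\beta=8t$ gives $\mathscr B$ mass at least $1/2$. Hence (7.2) yields
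$$N^2\Delta(\delta)\ge\tfrac12\sum_xm(x)\|g(x)\|^2-128t^4\ge c'N\exp(-2A^2t)-128t^4.$$
This exceeds $\sqrt N$ for $t\le(\log N)/(8A^2)$ and large $N$.

(ii) By (6.1), $\bar K/\log N\to\infty$. Apply Theorem 6.1 with $\delta_0\equiv p$, $\nu=2$ and $k=\lfloor\bar K/(1+3\alpha)\rfloor$. This gives $\Pi_N\le N^{-2^k}$.

Conversely, let $k=\lceil(1+\alpha)\bar K\rceil$, and suppose $\Delta(\delta)\le N^{-4k2^k}$. Use Lemma 7.2 with $\zeta=N^{-4k}$ and $N\ge900$. If $K(x)\le k$, then $h(x)\ge N^{1-k}$, and so $\|g(x)\|\le1$. Negative association gives $\operatorname{var}K(X)\le\bar K$, so $P(K(X)\le k)\to1$. By Lemma 7.3, $\delta$ cannot have the gain $\gamma$ for large $N$. Thus $\Pi_N\ge N^{-4k2^k}$. Take logarithms twice and let $\alpha\to0$. ∎

## A. Appendix

***Proof of Lemma 7.1.*** Let $\bar H(x)=\sum_ix_iH(x_i)/N$. For $K(x)=j$, put $w_i(x)=0$ if $x_i=0$, and otherwise
$$w_i(x)=-\lambda_jH(x_i)-(\lambda_{j+1}-\lambda_j)\bar H(x).$$
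Then $\|w(x)\|^2\le jL^2\lambda_{j+1}^2\le N\zeta^2$, and $w(x)'x=-N\lambda_{j+1}\bar H(x)$. Whether or not cell $i$ is empty,
$$w(x)'(x-Ne_i)=N\lambda_{K(x+e_i)}\{H(x_i)-\bar H(x)\}.$$
With sums over the occupied cells of $y$,
$$\sum_iy_iN\bar H(y-e_i)=\sum_iy_i\{(y_i-1)H(y_i-1)+(n-y_i)H(y_i)\}.$$
Therefore, writing $K=K(y)$,
$$N\sum_iy_i\{H(y_i-1)-\bar H(y-e_i)\}=\sum_iy_i(n-y_i)\{H(y_i-1)-H(y_i)\}=-n(K-1).$$
The linear part of (7.1) thus equals $-2(K-1)\lambda_K$. Since $L^2\lambda_{j+1}^2\le\lambda_j/2$, the quadratic part is at most $K\lambda_K/2$. Hence $b_w(y)\le(2-3K/2)\lambda_K$. ∎

***Proof of Lemma 7.2.*** Put
$$\zeta_j=\zeta^{2^{k-j}},\qquad J=\max_{1\le|T|\le k}L^{3-|T|}\mathscr E_T/\zeta_{|T|}.$$
Let $S$ attain the maximum, and let $j=|S|$. Apply (7.2) on the face $S$ with $\beta=u/L$, where $u=\sqrt{\zeta_j}\le1/k$.

In terms of rising factorials,
$$m(x)=\frac{N!}{(j\beta)_N}\prod_{i\in S}\frac{(\beta)_{x_i}}{x_i!},\qquad\frac{(\beta)_l}{l!}=\frac\beta l\prod_{v=1}^{l-1}\Big(1+\frac\beta v\Big)\quad(l\ge1).$$
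Since $j\beta L\le1$, the ratio of $m(x)$ to $\beta^{K(x)-1}h(x)/j$ lies between $e^{-1}$ and $e$ for all tables supported in $S$.

For tables with occupied set $T$ and $|T|=i$, we have $h(x)=\sum_{l\in T}\prod_{v\in T\setminus\{l\}}x_v^{-1}$. Their weights $h(x)$ therefore sum to at most $iL^{i-1}$. By the Cauchy–Schwarz inequality, the sum of $h\|g\|$ over these tables is at most $L^{i-2}\sqrt{iJ\zeta_i}$. Multiplying (7.2) by $L^2$ gives
$$\frac{u^{j+1}J}{ej}\le\zeta_1+2e\sum_{i=1}^j\binom jiu^i\sqrt{iJ\zeta_i}.$$
Now $\zeta_1=u^{2^j}\le u^{j+1}$ and $u^i\sqrt{\zeta_i}=u^{i+2^{j-i}}\le u^{j+1}$. Thus $J\le15k^{3/2}2^k(1+\sqrt J)$, which implies $J\le900k^34^k$. ∎

***Proof of Lemma 7.3.*** The vector $Z=X-Np$ is a sum of $N$ independent centred vectors, each with squared norm at most 2 and mean squared norm at most 1. Expansion gives
$$E\|Z\|^2\le N,\qquad E\|Z\|^4\le2N+3N^2\le5N^2. \tag{A.1}$$
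Outside the event $\mathscr D$ of the lemma, $\|Z+g\|^2\ge\|Z\|^2-\sigma\sqrt N\|Z\|/2$. Hence
$$\sigma N\le E(\|Z\|^2;\mathscr D)+\sigma N/2\le N\sqrt{5P_p(\mathscr D)}+\sigma N/2.$$
This is the first assertion. The second follows from the Cauchy–Schwarz inequality in the form
$$P_p(\mathscr D)^2\le P_{\tilde p}(\mathscr D)\Big\{1+\sum_i(p_i-\tilde p_i)^2/\tilde p_i\Big\}^N.\qquad∎$$

***Proof of Lemma 7.4.*** Put $g(x)=G(\hat\eta(x))$ if no cell is empty. If only cell $i$ is empty, put
$$g(x)=\{G(\hat\eta(x))'(e_i-x/N)\}\,e_i.$$
Put $g(x)=0$ otherwise. In the second case, $\|g\|^2\le2\|G\|^2$, $g'(x-Ne_i)=G'(x-Ne_i)$, and $g'(x-Ne_l)=0$ for $l\ne i$. In particular, the linear part of (7.1) vanishes if $K(y)<t$.

Every table with $N$ or $N+1$ observations satisfies $\log(N/t)-H(\min_ix_i)\le2\|\hat\eta(x)\|$. This gives (ii) and the bound for $\tau$. Statement (iii) is immediate.

Let $K(y)=t$. Cells with $y_i=1$ have total weight at most $t/N$ in (7.1), which gives the stated bound for the quadratic part. The linear part is
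$$\frac2n\sum_iy_i\,G\big(\hat\eta(y)-Qe_i/y_i\big)'(y-ne_i).$$
Expand $G$ about $\hat\eta(y)$. The constant term vanishes because $\sum_iy_i(y-ne_i)=0$. Since $\sum_iQe_i=0$, the first-order term is $2\sum_ie_i'(\partial G)Qe_i=2\operatorname{div}G$. The remainder is at most $C\sum_iy_i^{-1}\sup\|\partial^2G\|$. ∎

***Proof of Lemma 7.5.*** Let $I(v)=\|v\|^{1-d}$. We use the following theorem of Maz'ya and Verbitsky [18]. If $d\ge3$, $V\ge0$, and $\int V\psi^2\le\Lambda\int\|\nabla\psi\|^2$ for all test functions on $\mathbb R^d$, then
$$I*\{(I*V)^2\}\le C_d\,\Lambda\,(I*V)\quad\text{almost everywhere.}$$
Its use for quadratic differential inequalities goes back to [14].

Take $V=N1_{\Omega_N}$. Let $B$ be a fixed ball about zero, of radius at least 2, such that $\Omega_N$ lies in the concentric ball of half the radius. Put $\mu=V+U^21_B$. Since $U\le I*V$, we have $I*\mu\le C\,I*V$. Averaging $I$ over balls of radius $r$ gives a function of order $\rho^{1-d}$. Hence
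$$\rho^{1-d}*\mu\le CU.$$

Define
$$\varphi(\rho)=3-(r/\rho)^{1/2}-(1+\rho)^{-1/2},\qquad\Phi(v)=-\varphi(\rho)\rho^{-d}v,\qquad G=\Phi*\mu.$$
Then $1\le\varphi\le3$ and $\rho\,d\varphi/d\rho=\omega$. Differentiation gives $\|\partial^j\Phi\|\le C\rho^{1-d-j}$ and
$$-\operatorname{div}\Phi=\rho^{-d-2}\{\omega\|v\|^2+d\,\varphi\,r^2\}\ge\omega\rho^{-d}.$$
This proves the assertions about $G$.

On a ball of radius $(A+1)r$ about zero, $\omega\rho^{-d}\ge c_Ar^{-d}$. The lower bound for $W$ near the target therefore follows from $\mu\ge V$. For $v\in B$, the bound $\mu\ge U^21_B$ gives $W(v)\ge cU(v)^2$ in the same way. For $v\notin B$,
$$U(v)^2\le CF_N^2\|v\|^{2-2d},\qquad W(v)\ge cF_N\|v\|^{-d-1/2}.$$
A fixed test function equal to one on $B$ shows that $F_N\le CC_0$. As $d\ge3$, we again obtain $U^2\le CW$. ∎

***Proof of Lemma 7.6.*** Consider a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $v$. By Freedman's inequality [10], its absolute value ever reaches $x$ with probability at most $2\exp\{-x^2/(2v+2bx)\}$.

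Let $\xi_l$ be the centred indicator vector of the $l$th observation, and $Z_j=\xi_1+\dots+\xi_j$. For each fixed $u$,
$$\big|\|\xi_l\|^2-1\big|\le2p_{\max},\qquad|u'\xi_l|\le\sqrt2\|u\|,\qquad\operatorname{var}(u'\xi_l)\le p_{\max}\|u\|^2.$$
Put $a_1=a\alpha/2$. The martingale
$$T_j=\sum_{l\le j}Z_{l-1}'\xi_l\,1\{\|Z_{l-1}\|^2\le2m\}$$
has $b=2\sqrt m$ and $v=2m^2p_{\max}$. Apply Freedman's inequality to $T_j$ and to $u'Z_j$. Except with probability $4\exp\{-c/(p_{\max}+m^{-1/2})\}$, where $c$ depends only on $a_1$, we have
$$\max_j|T_j|\le a_1m/4,\qquad|u'Z_m|\le a_1\sqrt m\,\|u\|.$$
The exceptional probability is at most $N^{-\nu}$ for small $\kappa$ and large $N$.

On the remaining event, induction on $j$ gives $\|Z_j\|^2=\sum_{l\le j}\|\xi_l\|^2+2T_j\le2m$. Hence
$$\big|\|Z_m\|^2-m\big|\le2mp_{\max}+a_1m/2\le a_1m.$$
Since $f-p=Z_m/m$ and $m\ge\alpha N/2$, both assertions follow. ∎
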